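# Inference and Inconsistency in PDGs from One Identity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Richardson and Halpern [RH21] introduced Probabilistic Dependency Graphs (PDGs), graphical models whose conditional probability distributions (cpds) may contradict one another. The manuscript [IDI] asks how to answer queries in a PDG, and how that task relates to computing the PDG's inconsistency. It singles out no result as its main theorem, so we take that to be the following three claims. Here γ is the trade-off parameter of the semantics, and *small* means $0<\gamma\le\min_L\beta_L/\alpha_L$.

1. **Inference reduces to inconsistency.** The right answers to a query are the cpds that add the least inconsistency [IDI, Prop 2.4]. For small γ, an inconsistency oracle lets us approximate probabilities efficiently.
2. **Inconsistency is hard.** Deciding consistency is NP-hard, and computing inconsistency is #P-hard for every γ > 0 [IDI, Props 2.8 and 2.9].
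3. **Bounded tree-width makes both tractable.** For small γ, probabilities and inconsistency can then be computed to additive error ε in time polynomial in the input length and log(1/ε).

The third claim is the deepest. It is the small-γ case of [IDI, Conjecture 3.1], and the only proof we know of is that of Richardson, Halpern and De Sa [RHD23]. They prove a Markov property, pass to calibrated tree marginals, rewrite the entropy along a rooted tree, build exponential conic programs, and apply the convergence theory of interior-point methods.

We need none of these steps. One identity writes the inconsistency in terms of the partition function of an ordinary factor graph with free parameters, and the logarithm of that function is convex. The identity also gives claim 2, and it reduces the oracle algorithm in claim 1 to two calls.

Two further statements are not proved here. The convexity asserted in [IDI, Prop 2.5] is false for conditional queries; we give a counterexample and a corrected statement. And [RHD23] also treats the limit γ → 0. There we approximate the inconsistency and obtain a nearly optimal distribution, but we do not approximate the limit distribution itself. We show that doing so in polynomial time would settle the sum-of-square-roots problem.

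### Outline

Section 2 gives the identity and derives claims 1 and 2. Section 3 gives claim 3 (Theorem 3.1), a second algorithm that uses no optimization theory, and the results on the limit. Most proofs are in Appendix A. None relies on a result of [IDI] or [RHD23].

### Notation and PDGs

**Definition 1.1** ([RH21]). A PDG $\mathcal M$ consists of a finite set $\mathcal N$ of finite-valued variables and a finite set $\mathcal E$ of edges. An edge $L$ has a set $X_L$ of source variables, a set $Y_L$ of target variables, a cpd $p_L(Y_L|X_L)$ given as a table, and real weights $\alpha_L\ge0$ and $\beta_L>0$. An empty source is written $\mathbb 1$. □

A *world* $w$ assigns a value to every variable. For a cpd $q(Y|X)$, we write $q(w)$ for the entry that $w$ selects. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. For a distribution μ on worlds, put

$$D_\mu(q):=\mathbb E_\mu\log\frac{\mu(Y|X)}{q(Y|X)}\ \ge 0 .$$

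This vanishes exactly when $q$ is a *version* of $\mu(Y|X)$, meaning that the two agree wherever $\mu(x)>0$. The *score* of μ at $\gamma\ge 0$ is $[\![\mathcal M]\!]_\gamma(\mu):=\mathit{Inc}(\mu)+\gamma\,\mathit{IDef}(\mu)$, where

$$\mathit{Inc}(\mu):=\sum_L\beta_LD_\mu(p_L),\qquad \mathit{IDef}(\mu):=\sum_L\alpha_L\mathrm H_\mu(Y_L|X_L)-\mathrm H(\mu).$$

The *inconsistency* $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$ is the least score, and distributions attaining it are *optimal*. The PDG is *consistent* if $\mathit{Inc}(\mu)=0$ for some μ. We write $\mathcal M+p$ for $\mathcal M$ with one more edge, carrying the cpd $p$ and weights α = 0, β = 1.

Let Ω be the set of *possible* worlds, those with $p_L(w)>0$ for all $L$. The score is continuous on the set ΔΩ of distributions supported in Ω and infinite elsewhere, so its minimum is attained. We use Pinsker's inequality in the form $D(\mu\|\nu)\ge2(\mu(E)-\nu(E))^2$, for every event $E$.

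## 2 Inference via Inconsistency

Fix γ > 0, suppose Ω ≠ ∅, and set

$$c_L:=\beta_L/\gamma-\alpha_L,\qquad \kappa:=1+\sum_Lc_L .$$

Thus γ is small exactly when every $c_L\ge0$.

Give each edge a second cpd $q_L(Y_L|X_L)$. Call the family $q$ *admissible* if $q_L(w)>0$ for all $L$ and all $w\in\Omega$. For such $q$, define

$$\phi_q(w):=\prod_L p_L(w)^{\beta_L/\gamma}\,q_L(w)^{-c_L},\qquad Z_q:=\sum_{w}\phi_q(w),\qquad \mu_q:=\phi_q/Z_q ,$$

where a factor is read as 0 if $p_L(w)$ or $q_L(w)$ vanishes. Then $\mu_q$ has support Ω. It is the distribution of a factor graph with one factor per edge of $\mathcal M$.

**Lemma 2.1.** *For every γ > 0, admissible $q$, and μ ∈ ΔΩ,*

$$\tfrac1\gamma[\![\mathcal M]\!]_\gamma(\mu)=-\log Z_q+D(\mu\|\mu_q)+\sum_Lc_LD_\mu(q_L).\tag{1}$$

*Proof.* On the right, the terms in $\log Z_q$ and $\log q_L$ cancel. Both sides equal

$$\mathbb E_\mu\Big[\log\mu+\sum_Lc_L\log\mu(Y_L|X_L)-\sum_L\tfrac{\beta_L}{\gamma}\log p_L\Big].\qquad\square$$

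This is [RH21, Prop 4.6] with auxiliary cpds inserted, a device that goes back to Arimoto and Blahut [Ari72, Bla72]. For small γ, the last two terms of (1) are nonnegative, so each $q$ gives a lower bound on the inconsistency. The best such bound is exact.

**Prop 2.2.** *Let γ be small and Ω ≠ ∅. Then $Z_q$ attains a minimum $Z_*$ at some admissible $q^*$, the unique optimal distribution is $\mu^*:=\mu_{q^*}$, and*

$$\langle\!\langle\mathcal M\rangle\!\rangle_\gamma=-\gamma\log Z_* .$$

*Moreover, for all μ ∈ ΔΩ and all admissible $q$,*

$$[\![\mathcal M]\!]_\gamma(\mu)\ge\langle\!\langle\mathcal M\rangle\!\rangle_\gamma+\gamma D(\mu\|\mu^*),\tag{2}$$

$$D(\mu^*\|\mu_q)\le\log Z_q-\log Z_* .\tag{3}$$

When every $c_L=0$, this is the known link between inconsistency and free energy [Ric22, §7]. Uniqueness is [RH21, Prop 3.2], and [IDI, Prop 4.1] states without proof that optimal distributions factorize. The closest duality we know of is that of Globerson and Jaakkola [GJ07], between conditional-entropy objectives and geometric programs.

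### 2.1 Inference without Gradient Descent

The manuscript judges a proposed answer $p(Y|X)$ by the inconsistency of $\mathcal M+p$. This criterion selects the right answers.

**Prop 2.3.** *For every $\mathcal M$ and γ ≥ 0, a cpd $p(Y|X)$ minimizes $\langle\!\langle\mathcal M+p\rangle\!\rangle_\gamma$ if and only if it is a version of $\mu(Y|X)$ for some optimal μ.*

There is no need to search over $p$. As in statistical mechanics, we can charge a small cost for an event and measure how the minimum responds. Costs can be encoded in a PDG as in [Ric22]. Given an event $E$ determined by $X$ and $Y$, and $t>0$, form $\mathcal M_t$ by adding a binary variable $T$ and two edges with α = 0:

- an edge $\mathbb 1\to T$ that gives $T=1$ probability 1;
- an edge $(X,Y)\to T$, with β = t, that gives $T=1$ probability ½ on $E$ and probability 1 off $E$.

**Prop 2.4.** *Let γ be small and Ω ≠ ∅. Then*

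$$0\le\mu^*(E)-\frac{\langle\!\langle\mathcal M_t\rangle\!\rangle_\gamma-\langle\!\langle\mathcal M\rangle\!\rangle_\gamma}{t\log2}\le\frac{t\log 2}{8\gamma}.$$

*With $t=\gamma\varepsilon$, two inconsistency values of accuracy $\gamma\varepsilon^2/8$ therefore give $\mu^*(E)$ to within ε.*

Here and in Section 3, a conditional probability $\mu^*(y|x)$ is obtained as a ratio. Accuracy ε ≤ 1 follows from accuracy $\varepsilon\mu^*(x)/4$ in the numerator and denominator, so conditioning costs $O(1+\log(1/\mu^*(x)))$ further bits of precision.

The manuscript proposes gradient descent instead, on the ground that $p\mapsto\langle\!\langle\mathcal M+p\rangle\!\rangle_\gamma$ is strictly convex for small enough γ [IDI, Prop 2.5]. That can fail.

> **Example 1.** Let $X$ and $Y$ be binary. Let $\mathcal M$ have a uniform edge $\mathbb 1\to X$ with β = ½ and an edge forcing $Y=1$, both with α = 0. Take $p(1|0)=t$ and $p(1|1)=1-t$, and put $s=\frac12+\gamma$. On distributions with $Y=1$, the score of $\mathcal M+p$ is $\frac12\log2-s\,\mathrm H_\mu(X)-\mathbb E_\mu\log p(1|X)$. Minimizing gives
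>
> $$\langle\!\langle\mathcal M+p\rangle\!\rangle_\gamma=\tfrac12\log2-s\log\big(t^{1/s}+(1-t)^{1/s}\big).$$
>
> For every $0\le\gamma<\frac12$, this has a strict maximum at $t=\frac12$. □

Richardson et al. [R+26, §3] already note that convexity can fail, and ask whether the function is always quasi-convex. The example shows that it is not. The following corrected statement holds, although nothing else here depends on it.

**Prop 2.5.** *Let γ be small and Ω ≠ ∅. Then $p\mapsto\langle\!\langle\mathcal M+p\rangle\!\rangle_\gamma$ is smooth on strictly positive cpds. It is strictly convex there if $X=\mathbb 1$ and every value of $Y$ occurs in a possible world.*

### 2.2 Complexity of Computing Inconsistency

Choosing $q=p$ in (1) gives both hardness results.

**Prop 2.6.** *If all cpds of $\mathcal M$ are deterministic, then $\mathcal M$ is consistent if and only if Ω ≠ ∅, and $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma=-\gamma\log|\Omega|$ for all weights and all γ > 0. Consequently, deciding consistency is NP-hard, and computing inconsistency to a requested number of bits is #P-hard for each γ > 0.*

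## 3 Bounded Tree-Width

The tree-width of $\mathcal M$ is that of the graph joining two variables whenever they occur in a common edge. The factor graph $\phi_q$ has the same graph. So when the tree-width is bounded, variable elimination evaluates $Z_q$, and Prop 2.2 tells us to minimize it.

**Theorem 3.1.** *Fix $k$. Suppose we are given a PDG of tree-width at most $k$, a small γ, and ε ∈ (0,1), with all numbers rational and written in binary. In time polynomial in the input length, which includes ε, we can decide whether Ω is empty. If it is not, we can compute in the same time*

- *$\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$ to within ε;*
- *a factor graph $\mu_q$ within total variation distance ε of $\mu^*$;*
- *$\mu^*(\mathbf X=\mathbf x)$ to within ε, for any given assignment to any set of variables.*

The algorithm parametrizes $q_L(y|x)\propto e^{\theta_{L,x,y}}$ and minimizes $\log Z_q$ over a cube of vectors θ by the ellipsoid method. Inequality (3) converts error in the value into error in the distribution. Pairing the ellipsoid method with an inference oracle is familiar from work on fitting distributions to marginals [RK13, SV14].

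When κ is moderate, repeated geometric averaging can replace the ellipsoid method.

**Prop 3.2.** *Let γ be small and Ω ≠ ∅. Let $\nu_0$ be uniform on Ω. Given $\nu_t$, let $q_L$ be a version of $\nu_t(Y_L|X_L)$ for each $L$, and define, on Ω,*

$$\nu_{t+1}\ \propto\ \nu_t^{\,1-1/\kappa}\,\mu_q^{\,1/\kappa}.$$

*Then $D(\mu^*\|\nu_t)\le(1-1/\kappa)^t\log|\Omega|$.*

This is entropic mirror descent. Its proof is the relative-smoothness argument of [BBT17, LFN18], which (1) shortens to a few lines.

Since $\nu_0\propto\prod_L\mathbf 1[p_L>0]$, every iterate has one factor per edge, and each step is one junction-tree pass. For fixed $k$, a pass takes $O(n)$ real operations, counting exp and log, where $n=(|\mathcal N|+|\mathcal E|)V^{k+1}$ and $V$ bounds the number of values of a variable. Total variation ε is therefore reached in $O(\kappa n\log(n/\varepsilon))$ operations. If the ratios $\beta_L/\gamma$ are bounded, this is quadratic in $n$ up to the logarithm, whereas the bound in [RHD23] is quartic.

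### 3.1 The Quantitative Limit

As γ → 0, the optimal distributions converge to a distribution $[\![\mathcal M]\!]^*$ that minimizes $\mathit{Inc}$ [RH21, Props 3.3 and 3.4]. Both [IDI] and [RHD23] approach it in two stages, minimizing first $\mathit{Inc}$ and then $\mathit{IDef}$. Theorem 3.1 is polynomial in the bit length of γ, so we may instead take γ exponentially small. Let $K\ge1$ be at least $(1+\sum_L\alpha_L)$ times the logarithm of the number of worlds.

**Prop 3.3.** *Let Ω ≠ ∅, let γ be small with $\gamma\le\varepsilon/(2K)$, and let $\mu^*$ be optimal at γ. Then $|\langle\!\langle\mathcal M\rangle\!\rangle_\gamma-\langle\!\langle\mathcal M\rangle\!\rangle_0|\le\varepsilon/2$, and every minimizer μ of $\mathit{Inc}$ satisfies*

$$\mathit{Inc}(\mu^*)\le \mathit{Inc}(\mu)+\varepsilon,\qquad \mathit{IDef}(\mu^*)\le \mathit{IDef}(\mu).$$

For bounded tree-width, we can thus approximate $\langle\!\langle\mathcal M\rangle\!\rangle_0$ in polynomial time. We can also query a distribution that loses at most ε in the first stage and nothing in the second. That distribution need not be close to $[\![\mathcal M]\!]^*$, and there is an obstacle to ensuring closeness.

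The *sum-of-square-roots problem* asks whether $\sum_i\sqrt{a_i}>b$, for positive integers written in binary. Whether it can be solved in polynomial time is a longstanding open question (see [Eld26]).

**Prop 3.4.** *The sum-of-square-roots problem reduces in polynomial time to approximating a one-variable marginal of $[\![\mathcal M]\!]^*$ to within ⅓. This holds even for PDGs of tree-width 1 with at most five values per variable and all weights equal to 1.*

In particular, the limiting case of [RHD23] would answer that question if it were read as a guarantee on distance to $[\![\mathcal M]\!]^*$ in time polynomial in the bit length.

## 4 Discussion

The simplification comes from optimizing over factors instead of marginals. A family of marginals must be calibrated, and one must prove that it determines the optimal distribution and its entropy. Every admissible $q$ already defines a joint distribution, and (3) bounds its distance from the optimum. Tree-width is used only to evaluate a sum.

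The manuscript also worries that relative entropy is not Lipschitz. That difficulty does not arise here, because $\log Z_q$ is $2\kappa$-Lipschitz in θ for the maximum norm.

Our proofs of Props 2.3, 2.5 and 2.6 shorten or complete the manuscript's arguments. Prop 2.4 and Theorem 3.1 take a different route. When some $c_L<0$, identity (1) still holds but no longer gives a lower bound, and we claim no algorithm.

## A Proofs and Lemmas

**Proof of Prop 2.2.** An edge with $c_L=0$ affects $Z_q$ in the same way for every admissible $q_L$, so fix its $q_L$ to be uniform. Every factor $q_L(w)^{-c_L}$ is at least 1. Hence $Z_q\to\infty$ if $q_L(w)\to0$ for some $w\in\Omega$ and some $L$ with $c_L>0$. The sublevel sets of $Z_q$ are therefore compact, and a minimizer $q^*$ exists. Put $\mu^*=\mu_{q^*}$.

Fix $L$, and let $r$ be a version of $\mu^*(Y_L|X_L)$. Replacing $q^*_L$ by $(1-t)q_L^*+tr$ preserves admissibility for $0\le t<1$. By minimality and the inequality $\log u\le u-1$,

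$$0\le\frac{d}{dt}\log Z\,\Big|_{t=0^+}=-c_L\,\mathbb E_{\mu^*}\Big[\frac r{q_L^*}-1\Big]\le-c_LD_{\mu^*}(q_L^*).$$

So $c_LD_{\mu^*}(q_L^*)=0$ for every $L$.

Now take $q=q^*$ in (1). The last two terms are nonnegative, and both vanish at $\mu=\mu^*$. This gives the value of the inconsistency, inequality (2), and uniqueness. Taking $\mu=\mu^*$ in (1) with arbitrary admissible $q$ gives (3). □

### A.1 Inference Results

**Proof of Prop 2.3.** If Ω = ∅, all scores are infinite and both conditions hold for every $p$. Otherwise,

$$[\![\mathcal M+p]\!]_\gamma(\mu)=[\![\mathcal M]\!]_\gamma(\mu)+D_\mu(p)\ge\langle\!\langle\mathcal M\rangle\!\rangle_\gamma,$$

with equality exactly when μ is optimal and $p$ is a version of $\mu(Y|X)$. Such pairs exist, and for each $p$ the minimum over μ is attained. □

**Proof of Prop 2.4.** Put $s=t\log2$. The possible worlds of $\mathcal M_t$ form $\Omega\times\{1\}$, and its score there is $[\![\mathcal M]\!]_\gamma(\mu)+s\mu(E)$. Evaluating at $\mu^*$ gives the left inequality.

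For any μ ∈ ΔΩ, put $u=\mu(E)-\mu^*(E)$. By (2) and Pinsker's inequality, the score of μ in $\mathcal M_t$ is at least

$$\langle\!\langle\mathcal M\rangle\!\rangle_\gamma+s\mu^*(E)+su+2\gamma u^2 .$$

Since $su+2\gamma u^2\ge-s^2/(8\gamma)$, the right inequality follows. With the stated parameters, the total error is at most $\varepsilon(\log2)/8+\varepsilon/(4\log2)<\varepsilon$. □

**Proof of Prop 2.5.** For positive $p$, the PDG $\mathcal M+p$ has the same Ω, and γ is small for it. Its score is smooth in $(\mu,p)$ for μ in the relative interior of ΔΩ. It is strictly convex in μ by (1), because each $D_\mu(q_L)$ is a relative entropy between two linear functions of μ. The same holds for the score of $\mathcal M$.

By Prop 2.2, the minimizer $\mu_p$ lies in the relative interior. By (2) and Pinsker's inequality, the Hessian in μ along ΔΩ is positive definite there. The implicit function theorem gives a smooth local branch of critical points, which are minimizers by convexity. So the minimum value is smooth in $p$.

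If $X=\mathbb 1$, the score $[\![\mathcal M]\!]_\gamma(\mu)+D(\mu(Y)\|p)$ is jointly convex (compare [R+26, Prop 1]). Consider the segment from $(\mu_p,p)$ to $(\mu_{p'},p')$, where $p\ne p'$. If $\mu_p\neq\mu_{p'}$, the first term is strictly convex along it. Otherwise the second is, because $\mu_p(Y)$ is positive. Minimizing over μ at each point of the segment gives strict convexity in $p$. □

### A.2 Hardness Results

**Proof of Prop 2.6.** The first sentence is immediate if Ω = ∅. Otherwise, every μ ∈ ΔΩ has $D_\mu(p_L)=0$ for all $L$, so $\mathcal M$ is consistent. For $q=p$, the function $\phi_q$ is the indicator of Ω. The right side of (1) becomes $-\log|\Omega|+D(\mu\|\mu_q)$, whose minimum is $-\log|\Omega|$.

Take a 3-CNF formula on $m$ variables. For each clause, add a variable ranging over the at most seven assignments that satisfy the clause. Give it an edge to each variable of the clause, whose cpd reads off that coordinate. Possible worlds correspond bijectively to satisfying assignments. Deciding whether one exists is NP-hard [Coo71], and counting them is #P-hard [Val79].

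Since $|\Omega|\le2^m$, knowing $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma/\gamma$ to within $2^{-m-2}$ determines $|\Omega|$. The reduction also works for irrational γ, because a single binary variable with no edges has inconsistency $-\gamma\log2$, from which γ can be read. □

### A.3 Tree-Width Results

We use one general optimization result, a special case of [GLS88, Theorem 4.3.13].

**Ellipsoid Theorem.** *Let $G:\mathbb R^d\to\mathbb R$ be convex. Suppose that, from a description of $G$, its value at a rational point can be computed to any given rational accuracy in polynomial time. Given rational $R,\delta>0$, one can find a rational θ with $G(\theta)\le\min_{[-R,R]^d}G+\delta$, in time polynomial in $d$ and the bit lengths of the description, $R$ and δ.*

**Proof of Theorem 3.1.** Let $d$ be the total number of entries in the cpds. We may assume there is an edge, so $d\ge1$. For $\theta\in\mathbb R^d$, put

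$$q^\theta_L(y|x):=\frac{e^{\theta_{L,x,y}}}{\sum_{y'}e^{\theta_{L,x,y'}}},\qquad G(\theta):=\log Z_{q^\theta}.$$

*Evaluation.* For fixed $k$, a tree decomposition of width $k$ can be found in linear time [Bod96]. It gives an order for summing the variables out of $\phi_{q^\theta}$ in which no table involves more than $k+1$ variables.

Store the logarithms of the entries, representing $\log0$ exactly. This also detects Ω = ∅, which we now exclude. Multiplying tables adds their maximum errors, summing out a variable does not increase the maximum error, and each table is used once. The final error is thus at most the sum of the rounding errors of $O(|\mathcal N|+|\mathcal E|)$ tables. The finite logarithms have integer parts of polynomial bit length. So $G$ can be evaluated to any accuracy in polynomial time.

*Convexity.* Each $-\log q_L^\theta(y|x)$ is a log-sum-exp minus a coordinate, and so is convex. Since $c_L\ge0$, each $\log\phi_{q^\theta}(w)$ with $w\in\Omega$ is convex. Hence so is their log-sum-exp, $G$.

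*A cube suffices.* Put

$$\delta=\min\{\varepsilon^2,\ \varepsilon/(2\gamma)\},\qquad \eta=\delta/(\kappa d),\qquad R=\lceil\log_2(2/\eta)\rceil .$$

The vector $\theta^\circ=\log(q^*+\eta)$, taken entrywise, lies in $[-R,R]^d$ and satisfies $q^{\theta^\circ}\ge q^*/(1+d\eta)$. Therefore

$$G(\theta^\circ)\le\log Z_*+(\kappa-1)\log(1+d\eta)\le\log Z_*+\delta .$$

*Conclusion.* The Ellipsoid Theorem yields θ with $G(\theta)\le\log Z_*+2\delta$. By Prop 2.2, $-\gamma G(\theta)$ is within ε of the inconsistency. By (3), $D(\mu^*\|\mu_{q^\theta})\le2\varepsilon^2$, so the total variation distance is at most ε.

Finally, $\mu_{q^\theta}(\mathbf X=\mathbf x)$ is a ratio of two partition functions, one with $\mathbf X$ fixed to $\mathbf x$. Both are evaluated as above. Running the algorithm with ε/2 absorbs the last rounding errors. □

*Operation count.* One junction-tree pass also gives the gradient, since for $q=q^\theta$,

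$$\partial G/\partial\theta_{L,x,y}=c_L\big(\mu_q(x)\,q_L(y|x)-\mu_q(x,y)\big).$$

If a convex function varies by at most $B\ge 2\delta$ on a cube, the ellipsoid method with exact gradients reaches error δ in $O(d^2\log(dB/\delta))$ steps. Each step takes one gradient and $O(d^2)$ further operations [Bub15, Theorem 2.4]. Here we may take $B=4\kappa R$, and $d\le n$. The total is $O(n^4\log(\kappa n/\delta))$ real operations for arbitrary weights, the same exponent as in [RHD23].

**Proof of Prop 3.2.** By induction, $\nu_t$ has support Ω, so $q$ is admissible. On ΔΩ, put $F=\frac1\gamma[\![\mathcal M]\!]_\gamma$ and

$$U(\mu):=-\log Z_q+D(\mu\|\mu_q)+(\kappa-1)D(\mu\|\nu_t).$$

By the definition of $\nu_{t+1}$, the function $U$ equals $\kappa D(\cdot\|\nu_{t+1})$ plus a constant. The chain rule for relative entropy gives $0\le D_\mu(q_L)\le D(\mu\|\nu_t)$, so (1) yields

$$F\le U\le F+(\kappa-1)D(\cdot\|\nu_t).$$

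Hence

$$\kappa D(\mu^*\|\nu_{t+1})=U(\mu^*)-U(\nu_{t+1})\le F(\mu^*)-F(\nu_{t+1})+(\kappa-1)D(\mu^*\|\nu_t).$$

Now use $F(\mu^*)\le F(\nu_{t+1})$ and $D(\mu^*\|\nu_0)\le\log|\Omega|$. □

### A.4 Results on the Limit

**Proof of Prop 3.3.** We have $|\mathit{IDef}|\le K$, which gives the first claim. The optimality of μ and of $\mu^*$ gives the rest:

$$0\le \mathit{Inc}(\mu^*)-\mathit{Inc}(\mu)\le\gamma\big(\mathit{IDef}(\mu)-\mathit{IDef}(\mu^*)\big)\le2\gamma K\le\varepsilon.\qquad\square$$

**Proof of Prop 3.4.** Let $a_1,\dots,a_m,b$ be an instance. If every $a_i$ is a square, decide it directly. Otherwise some Galois conjugation negates at least one of the roots and fixes the rest. It changes their sum, which is therefore irrational and differs from $b$.

Take variables $Y_0\in\{\mathsf s,\mathsf r\}$ and $Y_1,\dots,Y_m\in\{\mathsf s,\mathsf f,\mathsf r,\mathsf u,\mathsf v\}$. Join $Y_{i-1}$ to $Y_i$ by two edges, with cpds $p_i$ and $p_i'$. Let $B$ be a power of two exceeding $b$ and every $a_i$, and set the following entries.

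| transition | $p_i$ | $p_i'$ |
|---|---|---|
| $\mathsf s\to\mathsf s$ and $\mathsf f\to\mathsf f$ | $1/B$ | $1/B$ |
| $\mathsf s\to\mathsf f$ | $a_i/B$ | $1/B$ |
| $\mathsf r\to\mathsf r$, for $i=1$ | $(1+b)/B$ | $(1+b)/B$ |
| $\mathsf r\to\mathsf r$, for $i>1$ | $1/B$ | $1/B$ |

The remaining mass of each row goes to $\mathsf u$ under $p_i$ and to $\mathsf v$ under $p_i'$. Give each path the weight $\prod_i\sqrt{p_ip_i'}$. Let $S_x$ be the total weight of the paths starting at $x$, and let $\rho_x$ be the Markov chain obtained by normalizing their weights. Then

$$S_{\mathsf s}=B^{-m}\Big(1+\sum_i\sqrt{a_i}\Big),\qquad S_{\mathsf r}=B^{-m}(1+b).$$

The value $\mathit{Inc}(\mu)$ depends only on the marginals of consecutive pairs. If $\bar\mu$ is the Markov chain with those marginals, then

$$\mathit{Inc}(\mu)=2\sum_x\mu(Y_0=x)\Big[D\big(\bar\mu(\cdot\,|Y_0=x)\,\big\|\,\rho_x\big)-\log S_x\Big].$$

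The minimum is $-2\log\max_xS_x$, attained by the corresponding $\rho_x$. Since $S_{\mathsf s}\ne S_{\mathsf r}$, every minimizer puts all its mass on that starting value. Thus $[\![\mathcal M]\!]^*(Y_0=\mathsf s)$ is 1 if $\sum_i\sqrt{a_i}>b$, and 0 otherwise. □
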